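\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Characterizing the one-dimensional Poincar\'e basis\\ using a single integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poincar\'e chaos expansions bring model derivatives into global sensitivity analysis. They are singled out by a theorem of L\"uthen, Roustant, Gamboa, Iooss, Marelli and Sudret: among the orthonormal bases of $L^2(\mu)$ that lie in $H^1(\mu)$ and contain the constant $1$, only the Poincar\'e basis has nonzero derivatives that form an orthogonal basis of $L^2(\mu)$.
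We give a short proof for every probability measure $\mu$ with a continuous positive density on a compact interval, which includes the original setting.
One integration by parts produces an explicit family biorthogonal to the derivatives. An orthogonal basis is proportional, term by term, to its biorthogonal family, and this proportionality is the Poincar\'e eigenvalue equation.
The two main steps of the original proof, completeness in $H^1(\mu)$ and Riesz representation, are not needed. The argument also applies to weighted derivatives on any interval, provided that the density and the weight are continuous and positive in its interior and that a weighted Poincar\'e inequality holds.
\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how much each uncertain input of a model contributes to the variability of its output. For independent inputs, the Sobol' indices can be read off the coefficients of the model in a tensor-product orthonormal basis whose factors contain the constant function \cite{Sudret}. When the gradient of the model is available too, it is convenient to have a basis whose derivatives are again orthogonal and complete. The \emph{Poincar\'e basis}, used for this purpose by Roustant et al.~\cite{RGI}, is such a basis.

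L\"uthen et al.~\cite[Proposition~2]{Luethen} proved that on a bounded interval, under a regularity assumption on the density, there is no other. This is the main theoretical result of their paper. They first show that a candidate basis is complete in the Sobolev space $H^1(\mu)$, and then obtain the eigenvalue equation from the Riesz representation theorem in that space. Roustant et al.~\cite[Proposition~2]{RLHS} later treated weighted derivatives under an integrability condition, by a proof which they describe as an extension of the first one.

Our contribution is a simpler proof. Its only tool, besides orthogonality, is an integration by parts formula that is well known in Stein's method \cite{LRS,Saumard,GS}. With this formula, the difficult implication amounts to expanding one explicit function in the basis of derivatives and seeing that a single coefficient is nonzero.

Section~\ref{sec:background} fixes the setting and derives the formula. Section~\ref{sec:main} proves the characterization and compares the proof with the original one, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the classical existence and uniqueness of the Poincar\'e basis, which \cite{Luethen} quotes from the literature, and treats the weighted case. No result of \cite{Luethen} or \cite{RLHS} is assumed.

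\section{Mathematical background}
\label{sec:background}

\subsection{Function spaces}

All functions are real-valued. Except in Appendix~\ref{app:weighted}, we work under the following hypothesis.

\begin{assum}\label{assum}
The interval $(a,b)$ is bounded, and $\mu$ is a probability measure on it whose density $\rho$ is continuous and positive on $[a,b]$.
\end{assum}

In \cite{Luethen}, the potential $V=-\log\rho$ is also required to be piecewise $C^1$. We do not need this.

We write $\ip{f}{g}=\int fg\,d\mu$ and $\|f\|$ for the inner product and the norm of $L^2(\mu)$, and $L^2_0(\mu)$ for the subspace of centered functions, those with $\ip{f}{1}=0$. An \emph{orthogonal basis} is a family of nonzero, pairwise orthogonal vectors with dense span.

The space $H^1(\mu)$ consists of the functions of $L^2(\mu)$ whose weak derivative is in $L^2(\mu)$. Since $\rho$ lies between two positive constants, these are the absolutely continuous functions on $[a,b]$ with square-integrable derivative. In other words, $H^1(\mu)$ is the set of primitives of elements of $L^2(\mu)$.

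\subsection{Poincar\'e bases}

Let $(\varphi_\alpha)_{\alpha\ge0}$ be an orthonormal basis of $L^2(\mu)$ contained in $H^1(\mu)$, with $\varphi_0=1$. It is a \emph{Poincar\'e basis} if there are real numbers $\lambda_\alpha$, its eigenvalues, such that
\begin{equation}\label{eq:weak}
\ip{f'}{\varphi_\alpha'}=\lambda_\alpha\ip{f}{\varphi_\alpha}
\qquad\text{for all } f\in H^1(\mu) \text{ and } \alpha\ge0 .
\end{equation}
The following classical fact, see e.g.\ Roustant et al.~\cite{RBI}, allows one to speak of \emph{the} Poincar\'e basis and to number it by increasing eigenvalues, as in \cite{Luethen}.

\begin{prop}\label{prop:classical}
Under Assumption~\ref{assum}, there is a Poincar\'e basis with $0=\lambda_0<\lambda_1<\cdots$ and $\lambda_\alpha\to\infty$. Any other Poincar\'e basis differs from it only by order and signs.
\end{prop}

The proof of Theorem~\ref{thm:main} below does not use this proposition, so we prove it in Appendix~\ref{app:classical}.

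\subsection{Integration by parts}

For $h\in L^2_0(\mu)$, set
\begin{equation*}
Sh(x)=\frac1{\rho(x)}\int_x^b h\,d\mu .
\end{equation*}
This function is continuous on $[a,b]$, so it belongs to $L^2(\mu)$. The product $\rho\,Sh$ is absolutely continuous with derivative $-h\rho$. It vanishes at $b$, and also at $a$ because $h$ is centered. Integrating $\int_a^b f'\,(\rho\,Sh)\,dx$ by parts therefore gives
\begin{equation}\label{eq:ibp}
\ip{f'}{Sh}=\ip{f}{h}\qquad\text{for all } f\in H^1(\mu).
\end{equation}

Up to sign, $S$ is the inverse Stein operator of $\mu$, and \eqref{eq:ibp} is the Stein covariance identity; see Ley et al.~\cite{LRS} and Saumard~\cite{Saumard}. Germain and Swan~\cite{GS} use this operator to invert the Sturm--Liouville operator and to study Poincar\'e constants.

\section{Characterization of the Poincar\'e basis}
\label{sec:main}

\subsection{Statement and proof}

\begin{thm}[{L\"uthen et al.~\cite[Propositions~1 and~2]{Luethen}}]\label{thm:main}
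Under Assumption~\ref{assum}, let $(\varphi_\alpha)_{\alpha\ge0}$ be an orthonormal basis of $L^2(\mu)$ contained in $H^1(\mu)$, with $\varphi_0=1$. Then $(\varphi_\alpha')_{\alpha\ge1}$ is an orthogonal basis of $L^2(\mu)$ if and only if $(\varphi_\alpha)_{\alpha\ge0}$ is a Poincar\'e basis. In that case $\lambda_\alpha=\|\varphi_\alpha'\|^2$.
\end{thm}

Orthogonal systems with orthogonal derivatives are an old subject. It was studied for polynomials by Hahn~\cite{Hahn}, and for general functions by Lewis~\cite{Lewis} and Gagaev~\cite{Gagaev}. According to \cite{Luethen}, statements close to Theorem~\ref{thm:main} appear under stronger smoothness hypotheses in Mikol\'as~\cite{Mikolas} and in Kwon and Lee~\cite{KwonLee}. We have not consulted the full texts of these five papers, and we claim no priority for the idea of integrating by parts in this subject.

The condition $\varphi_0=1$ is part of the original result. It is imposed in the proof given in \cite{Luethen}, and \cite{RLHS} points out that it cannot be dropped. For example, for the uniform measure on $(0,1)$, the functions $\sqrt2\sin((\alpha+\frac12)\pi x)$, $\alpha\ge0$, form an orthonormal basis. Their derivatives form an orthogonal basis, yet each of these functions violates \eqref{eq:weak}: the choice $f=1$ would force its eigenvalue, and hence its derivative, to vanish.

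\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $(\varphi_\beta')_{\beta\ge1}$ is an orthogonal basis, and fix $\alpha\ge1$. The function $\varphi_\alpha$ is centered, being orthogonal to $\varphi_0=1$, so \eqref{eq:ibp} gives
\begin{equation*}
\ip{\varphi_\beta'}{S\varphi_\alpha}=\ip{\varphi_\beta}{\varphi_\alpha}=\delta_{\alpha\beta}
\qquad\text{for all }\beta\ge1 .
\end{equation*}
The expansion of $S\varphi_\alpha$ in the basis $(\varphi_\beta')_{\beta\ge1}$ thus has a single term:
\begin{equation}\label{eq:key}
S\varphi_\alpha=\varphi_\alpha'/\|\varphi_\alpha'\|^2 .
\end{equation}
Substituting this into \eqref{eq:ibp} gives \eqref{eq:weak} with $\lambda_\alpha=\|\varphi_\alpha'\|^2$. For $\alpha=0$, \eqref{eq:weak} holds with $\lambda_0=0$.

Conversely, suppose that \eqref{eq:weak} holds. Taking $f=\varphi_\beta$ shows that the derivatives are pairwise orthogonal and that $\lambda_\alpha=\|\varphi_\alpha'\|^2$. This is positive for $\alpha\ge1$, since $\varphi_\alpha$ is then not constant. If $g\in L^2(\mu)$ is orthogonal to every $\varphi_\alpha'$, apply \eqref{eq:weak} to a primitive $f$ of $g$. We get $\ip{f}{\varphi_\alpha}=0$ for all $\alpha\ge1$, so $f$ is constant and $g=0$.
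\end{proof}

\subsection{Comparison with the original proof}

The second paragraph of the proof is the easy implication, and there we follow \cite[Proposition~1]{Luethen}. The simplification lies in the first paragraph. For that implication, \cite{Luethen} proceeds as follows.
\begin{enumerate}
\item The family $(\varphi_\alpha)$ is shown to be orthogonal and complete in $H^1(\mu)$. Completeness is obtained by passing to the Lebesgue measure, integrating the partial sums of the expansion of an arbitrary $f'$, and estimating the remainder.
\item The form $f\mapsto\ip{f'}{\varphi_\alpha'}$ is shown to be continuous on $H^1(\mu)$, and the Riesz theorem provides a vector representing it.
\item By step 1, this vector equals $\tilde\lambda_\alpha\varphi_\alpha$ for some number $\tilde\lambda_\alpha$. After checking that $\tilde\lambda_\alpha<1$, one rearranges the identity into \eqref{eq:weak} with $\lambda_\alpha=\tilde\lambda_\alpha/(1-\tilde\lambda_\alpha)$.
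\end{enumerate}
Both proofs identify a vector that is orthogonal to all members of a basis but one. In \cite{Luethen} the basis must first be shown to be complete, and the vector comes from an existence theorem. Here the basis is the one in the hypothesis and the vector is given by a formula. As a result, no approximation or estimate is made, and the norm of $H^1(\mu)$ never appears.

\begin{rem}[Differential equation]
The proof also gives the strong form of the eigenvalue problem. Equation~\eqref{eq:key} reads
\begin{equation*}
\rho(x)\varphi_\alpha'(x)=\lambda_\alpha\int_x^b\varphi_\alpha\,d\mu .
\end{equation*}
The right-hand side is $C^1$ and vanishes at both endpoints. Hence $\varphi_\alpha$ is $C^1$, it satisfies the Neumann conditions $\varphi_\alpha'(a)=\varphi_\alpha'(b)=0$, and $(\rho\varphi_\alpha')'=-\lambda_\alpha\rho\varphi_\alpha$. Wherever $V$ is differentiable, this is $\varphi_\alpha''-V'\varphi_\alpha'=-\lambda_\alpha\varphi_\alpha$.
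\end{rem}

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{assum}, for every orthonormal basis of $L^2(\mu)$ that lies in $H^1(\mu)$ and starts with $\varphi_0=1$, the families $(\varphi_\alpha')_{\alpha\ge1}$ and $(S\varphi_\alpha)_{\alpha\ge1}$ are biorthogonal. If the first is an orthogonal basis, the two are proportional term by term, and this is the Neumann eigenvalue problem integrated once. The characterization thus rests on two facts only: formula \eqref{eq:ibp}, and the existence of primitives in $H^1(\mu)$.

\begin{thebibliography}{99}

\bibitem{Gagaev}
B.~M. Gagaev. Orthogonal systems of functions whose derivatives are also orthogonal (in Russian). \emph{Uspekhi Mat. Nauk} 12, no.~2(74) (1957), 133--136.

\bibitem{GS}
G.~Germain and Y.~Swan. A note on one-dimensional Poincar\'e inequalities by Stein-type integration. arXiv:2112.02638, 2021.

\bibitem{Hahn}
W.~Hahn. \"Uber die Jacobischen Polynome und zwei verwandte Polynomklassen. \emph{Math. Z.} 39 (1935), 634--638.

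\bibitem{KwonLee}
K.~H. Kwon and D.~W. Lee. Orthogonal functions satisfying a second-order differential equation. \emph{J. Comput. Appl. Math.} 153 (2003).

\bibitem{Lewis}
D.~C. Lewis. Orthogonal functions whose derivatives are also orthogonal. \emph{Rend. Circ. Mat. Palermo} 2 (1953), 159--168.

\bibitem{LRS}
C.~Ley, G.~Reinert and Y.~Swan. Stein's method for comparison of univariate distributions. \emph{Probab. Surv.} 14 (2017), 1--52.

\bibitem{Luethen}
N.~L\"uthen, O.~Roustant, F.~Gamboa, B.~Iooss, S.~Marelli and B.~Sudret. Global sensitivity analysis using derivative-based sparse Poincar\'e chaos expansions. arXiv:2107.00394, 2021.

\bibitem{Mikolas}
M.~Mikol\'as. \"Uber gewisse Eigenschaften orthogonaler Systeme der Klasse $L^2$ und die Eigenfunktionen Sturm--Liouvillescher Differentialgleichungen. \emph{Acta Math. Acad. Sci. Hungar.} 6 (1955).

\bibitem{RBI}
O.~Roustant, F.~Barthe and B.~Iooss. Poincar\'e inequalities on intervals -- application to sensitivity analysis. \emph{Electron. J. Stat.} 11 (2017). arXiv:1612.03689.

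\bibitem{RGI}
O.~Roustant, F.~Gamboa and B.~Iooss. Sensitivity analysis and generalized chaos expansions. Lower bounds for Sobol indices. arXiv:1906.09883, 2019.

\bibitem{RLHS}
O.~Roustant, N.~L\"uthen, D.~Heredia and B.~Sudret. Gradient-enhanced global sensitivity analysis with Poincar\'e chaos expansions. arXiv:2510.03056, version dated July 2026.

\bibitem{Saumard}
A.~Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one. arXiv:1804.03926, 2018.

\bibitem{Sudret}
B.~Sudret. Global sensitivity analysis using polynomial chaos expansions. \emph{Reliab. Eng. Syst. Saf.} 93 (2008), 964--979.

\end{thebibliography}

\appendix

\section{Additional results}
\label{app}

\subsection{Existence and uniqueness of the Poincar\'e basis}
\label{app:classical}

We give the standard compactness argument, written in terms of $S$.

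\begin{proof}[Proof of Proposition~\ref{prop:classical}]
The operator $S:L^2_0(\mu)\to L^2(\mu)$ is compact, because its kernel $\mathbf 1_{x<y}/\rho(x)$ is bounded. It is injective, because $(\rho\,Sh)'=-h\rho$. By \eqref{eq:ibp}, its adjoint $S^*$ maps each function to its centered primitive.

Let $\varphi\in L^2_0(\mu)\cap H^1(\mu)$ and $\lambda>0$. Since $f'$ ranges over all of $L^2(\mu)$ when $f$ ranges over $H^1(\mu)$, formula \eqref{eq:ibp} gives
\begin{equation*}
\ip{f'}{\varphi'}=\lambda\ip{f}{\varphi}\ \text{ for all } f\in H^1(\mu)
\iff \varphi'=\lambda S\varphi
\iff \varphi=\lambda S^*S\varphi .
\end{equation*}
The eigenvalues of $S^*S$ are positive and its eigenvectors lie in $H^1(\mu)$. Also, \eqref{eq:weak} forces $\lambda_\alpha=\|\varphi_\alpha'\|^2>0$ for $\alpha\ge1$. So the Poincar\'e bases are exactly the families made of $1$ and an orthonormal basis of $L^2_0(\mu)$ consisting of eigenvectors of $S^*S$. By the spectral theorem for compact self-adjoint operators, there is such a basis whose eigenvalues $1/\lambda_\alpha$ are nonincreasing and tend to $0$.

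Strict monotonicity and uniqueness both follow once each eigenspace is known to be one-dimensional. Let $\varphi=\lambda S^*S\varphi$ with $\varphi(a)=0$. As $\varphi$ is centered, $\rho(x)\varphi'(x)=-\lambda\int_a^x\varphi\,d\mu$. Hence $m(x)=\max_{[a,x]}|\varphi|$ satisfies
\begin{equation*}
m(x)\le\frac{\lambda}{\min\rho}\int_a^x m(t)\,dt ,
\end{equation*}
and $m=0$ by Gr\"onwall's inequality. The linear form $\varphi\mapsto\varphi(a)$ is therefore injective on each eigenspace.
\end{proof}

\subsection{Weighted derivatives}
\label{app:weighted}

We now drop Assumption~\ref{assum}. Let $-\infty\le a<b\le\infty$, let the probability density $\rho$ of $\mu$ and a weight $w$ be continuous and positive on $(a,b)$, and put $p=w\rho$. As in \cite{RLHS}, let $L^2(\mu,w)$ be the $L^2$ space with inner product $\ip{f}{g}_w=\int_a^b fg\,p\,dx$. Let $H^1(\mu,w)$ be the set of $f\in L^2(\mu)$ with weak derivative in $L^2(\mu,w)$. A \emph{weighted Poincar\'e basis} is defined as before, with $H^1(\mu,w)$ in place of $H^1(\mu)$ and with $\ip{f'}{\varphi_\alpha'}_w$ on the left of \eqref{eq:weak}.

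\begin{prop}\label{prop:weighted}
In this setting, assume that for some $C<\infty$,
\begin{equation}\label{eq:PI}
\Var_\mu(f)\le C\|f'\|_w^2\qquad\text{for all } f\in H^1(\mu,w).
\end{equation}
Let $(\varphi_\alpha)_{\alpha\ge0}$ be an orthonormal basis of $L^2(\mu)$ contained in $H^1(\mu,w)$, with $\varphi_0=1$. Then $(\varphi_\alpha')_{\alpha\ge1}$ is an orthogonal basis of $L^2(\mu,w)$ if and only if $(\varphi_\alpha)_{\alpha\ge0}$ is a weighted Poincar\'e basis.
\end{prop}

\begin{proof}
For $h\in L^2_0(\mu)$, set $S_wh(x)=p(x)^{-1}\int_x^b h\,d\mu$. Let $g\in L^2(\mu,w)$ have compact support in $(a,b)$. Its centered primitive $Tg$ is bounded, and $\|Tg\|\le\sqrt C\,\|g\|_w$ by \eqref{eq:PI}. Since $p\,S_wh$ tends to $0$ at both endpoints, integration by parts gives
\begin{equation}\label{eq:ibpw}
\int_a^b g\,(S_wh)\,p\,dx=\ip{Tg}{h}.
\end{equation}
Taking $g=\mathbf 1_K S_wh$ yields $\|\mathbf 1_KS_wh\|_w\le\sqrt C\,\|h\|$ for every compact interval $K\subset(a,b)$. Thus $S_wh\in L^2(\mu,w)$.

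By density, $T$ extends to a bounded operator from $L^2(\mu,w)$ to $L^2_0(\mu)$, and \eqref{eq:ibpw} remains true. So does $(Tg)'=g$, because convergence in either space implies convergence in $L^1$ on compact subintervals. Hence every $g\in L^2(\mu,w)$ has a primitive in $H^1(\mu,w)$. Moreover, every $f\in H^1(\mu,w)$ differs from $Tf'$ by a constant, so $\ip{f'}{S_wh}_w=\ip{f}{h}$.

These are the two facts used in the proof of Theorem~\ref{thm:main}. That proof now applies with $S_w$ in place of $S$, and with all derivatives regarded as elements of $L^2(\mu,w)$.
\end{proof}

The characterization in \cite[Proposition~2]{RLHS} assumes $\int_a^b dx/p<\infty$. By the Cauchy--Schwarz inequality, this implies \eqref{eq:PI} with $C=\int_a^b dx/p$, so that case is included. More generally, \eqref{eq:PI} holds whenever a weighted Poincar\'e basis with $0=\lambda_0<\lambda_1<\cdots$ exists. Indeed, Bessel's inequality for the orthonormal system $(\varphi_\alpha'/\sqrt{\lambda_\alpha})_{\alpha\ge1}$ gives
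\begin{equation*}
\|f'\|_w^2\ \ge\ \sum_{\alpha\ge1}\lambda_\alpha\ip{f}{\varphi_\alpha}^2\ \ge\ \lambda_1\Var_\mu(f).
\end{equation*}
Proposition~\ref{prop:weighted} therefore also covers the Hermite basis of the Gaussian measure with $w=1$, for which $1/p$ is not integrable.

\end{document}
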